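# A Short Convergence Proof for Two-Timescale SPSA with Deterministic Perturbation Sequences

Claude

*Autonomous unpublished manuscript*

Bhatnagar, Fu, Marcus and Wang [2003] state that their projected algorithm SPSA1-2L converges almost surely to any prescribed neighborhood of the stationary set once the perturbation size is small. We show that this is false under the printed assumptions, and we give a short, self-contained proof under three further conditions: the transition kernel is weakly continuous, the simulated states have almost surely tight empirical distributions, and the stationary values of the cost contain no interval. Counterexamples show that none of the three can be deleted. The proof compares a run of updates with a single projected gradient step and uses no differential equation. It covers all six algorithms with growing averaging blocks (type 1). The asserted extension to fixed blocks (type 2) fails even under the added conditions.

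Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Probabilistic Algorithms; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: SPSA, deterministic perturbations, projection, Markov noise, Sard condition

## 1. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA), due to Spall [1992], estimates a gradient from two simulations, whatever the dimension. Bhatnagar et al. [2003], cited below as BFMW, replaced its random perturbations by periodic ones in order to minimize a long-run average cost over a box. Their main result, Theorem 2.4, places the limit points of the iterates near the stationary set. Its proof is a sketch. It establishes cancellation over one period, and refers to Kushner and Clark [1978] and Bhatnagar et al. [2001] for the averaging of the Markov noise and the passage to a projected ordinary differential equation (ODE).

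Later analyses of deterministic perturbations also rest on the ODE method. Chandramouli et al. [2017] retain the period-by-period estimates, and Prashanth et al. [2018] hold the parameter fixed during each period. Both treat unprojected recursions without Markov noise. The other ingredients have been developed separately. Borkar [2006] and Karmakar and Bhatnagar [2018] average Markov noise using measure-valued paths. Borowski and Miasojedow [2025] justify the ODE limit on a box. Tadić and Doucet [2017] handle a persistent bias through chain recurrence.

In this article, we replace this chain of results by four short lemmas. The main step is to group the updates into windows whose step-sizes add up to about $\delta^3$, where $\delta$ is the perturbation size. Each window then acts as one projected gradient step. No interpolated trajectory, ODE, Poisson equation or stability theorem is needed. Beyond calculus, the convergence proof uses only the martingale convergence theorem, bounded convergence and Prokhorov's theorem.

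Several of the devices are borrowed. We measure noise as in Kushner and Clark [1978]. Lemma 2.2 is a reduced form of Borkar's occupation measure argument. Lemma 2.3 obtains, from the recursion of Lindley [1952], a case of the Lipschitz property of the Skorokhod map; Singh et al. [2026] use that property to track a projected ODE. The use of nonstationary levels as barriers in Lemma 2.4 is classical; see Benaïm [1999] and Andrieu et al. [2005].

We do not prove the theorem with only its printed hypotheses, because in that form it is false. We retain its conclusion and add conditions (B1)–(B3) below. Section 2 describes the algorithms and gives the proof. Section 3, on which the proof does not depend, contains the counterexamples. Section 4 concludes.

## 2. ALGORITHMS WITH GROWING AVERAGING BLOCKS

Let $C\subset\mathbb R^N$ be a product of compact intervals, $\Pi$ the coordinatewise projection onto $C$, and $\|\cdot\|$ the sup norm. The perturbed parameters lie in a neighborhood of $C$, which we take to be $D=C+[-1,1]^N$. For $\theta\in D$, let $p_\theta(x,dy)$ be a transition kernel on a closed set $S\subset\mathbb R^d$. The cost $h:S\to[0,H]$ is continuous, and $J(\theta)$ is its long-run average under $p_\theta$. The assumptions of BFMW are as follows.

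(A1) The chain is ergodic for each fixed $\theta$. We use only the consequence that
$$\frac1l\sum_{r=0}^{l-1}p_\theta^rh(x)\to J(\theta)\quad\text{for all }\theta\in D,\ x\in S.$$

(A2) $J$ is continuously differentiable with bounded second derivative. We use only that $\nabla J$ is Lipschitz on $D$.

(A3) $a(n)=\hat a/n$ and $b(n)=\hat b/n^\alpha$ for $n\ge1$, with $a(0)=\hat a>0$, $b(0)=\hat b>0$ and $1/2<\alpha<1$.

The stationary set and its neighborhoods are
$$K=\{\theta\in C:\Pi(\theta-\nabla J(\theta))=\theta\},\qquad K^\eta=\{\theta\in C:\operatorname{dist}(\theta,K)<\eta\}.$$
Thus $K$ is the set of equilibria of the projected descent ODE, as BFMW intend. (Their formula for $K$ omits the minus sign before $\nabla J$.) We add three conditions.

(B1) The map $(\theta,x)\mapsto p_\theta(x,\cdot)$ is weakly continuous.

(B2) For each $\delta$, every simulation $\{X_j\}$ run by the algorithm satisfies, almost surely,
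$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\#\{j\le n:\|X_j\|>R\}=0.$$

(B3) The set $J(K)$ contains no nondegenerate interval.

Conditions like (B1) and (B2) are customary for Markov noise [Borkar 2006]. Condition (B2) is automatic for bounded $S$, and it makes precise the stability that BFMW assert when discussing (A1). Condition (B3) holds if $K$ is countable or $J$ is convex. Applying Sard [1942] to each face of $C$ shows that it also holds if $J$ is of class $C^N$. For $N\le2$ it follows from (A2), by the same argument and the sharpening in Bates [1993].

### 2.1 Algorithm SPSA1-2L

Put $n_0=1$, and let $n_{m+1}$ be the first integer for which the block $B_m=\{n_m+1,\dots,n_{m+1}\}$ has weight
$$c_m:=\sum_{j\in B_m}a(j)\ge b(m+1).$$
Since $n_m\ge m+1$, we have
$$a(n_m)=o(c_m),\qquad c_m=b(m+1)+o(c_m).\tag{1}$$
In particular $c_m\to0$, $c_{m+1}/c_m\to1$ and $\sum c_m=\infty$.

The perturbations $\Delta_m$ cycle lexicographically through the $P=2^{N-1}$ vectors in $\{\pm1\}^N$ with first entry $-1$. Fix $0<\delta\le1/2$ and $\theta(0)\in C$. During block $m$, two simulations run at the parameters $\vartheta_m^\pm=\theta(m)\pm\delta\Delta_m$. That is, for $j\in B_m$, the law of $X_j^\pm$ given the past is $p_{\vartheta_m^\pm}(X_{j-1}^\pm,\cdot)$. As $1/\Delta_{m,i}=\Delta_{m,i}$, the update is
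$$\theta(m+1)=\Pi(\theta(m)-u_m),\qquad u_m=\Delta_m\sum_{j\in B_m}a(j)\frac{h(X_j^+)-h(X_j^-)}{2\delta}.\tag{2}$$
Its noiseless difference quotient is
$$q_m(\theta)=\frac{J(\theta+\delta\Delta_m)-J(\theta-\delta\Delta_m)}{2\delta}.$$

### 2.2 Convergence Analysis of SPSA1-2L

Call a sequence $(v_m)$ *negligible* if $\sum_{m\in I_k}v_m\to0$ whenever the $I_k$ are intervals of integers with $\min I_k\to\infty$ and $\sum_{m\in I_k}c_m\le1$. Negligible sequences form a vector space. It contains the terms of every convergent series, and every sequence that is $o(c_m)$.

**LEMMA 2.1.** *Under* (A3), *the sequence $c_m(\Delta_m\Delta_m^T-I)$ is negligible.*

PROOF. For $i<j$, reversing the $j$th sign permutes the vectors of a period and negates $\Delta_{m,i}\Delta_{m,j}$. Hence
$$\sum_{m\text{ in a period}}\Delta_m\Delta_m^T=PI.\tag{3}$$
By Dirichlet's test, $\sum b(m+1)(\Delta_m\Delta_m^T-I)$ converges. Now use (1). □

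**LEMMA 2.2.** *Assume* (A1)–(A3), (B1) *and* (B2). *Let $X_j$ be either simulation, and $\vartheta_m$ its parameter. Almost surely, the sequence*
$$\Delta_m\sum_{j\in B_m}a(j)\bigl(h(X_j)-J(\vartheta_m)\bigr)$$
*is negligible.*

PROOF. Fix a coordinate $i$. Define functions $f_r$ and signed measures $\nu_m$ on $D\times S$ by
$$f_r(\theta,x)=p_\theta^rh(x)-J(\theta),\qquad \nu_m(f)=\Delta_{m,i}\sum_{j\in B_m}a(j)f(\vartheta_m,X_j).$$
Each $f_r$ is bounded by $H$, and is continuous by (B1) and induction. We must show that $\nu_m(f_0)$ is negligible.

The terms $f_r(\vartheta_m,X_j)-f_{r+1}(\vartheta_m,X_{j-1})$, for $j\in B_m$, are bounded martingale differences. Since $\sum a(j)^2<\infty$, their sum with weights $a(j)\Delta_{m,i}$ converges almost surely. By summation by parts, replacing $X_{j-1}$ with $X_j$ changes the contribution of block $m$ by at most $2Ha(n_m)=o(c_m)$. So, almost surely,
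$$\nu_m(f_r)-\nu_m(f_{r+1})\ \text{ is negligible for every }r.\tag{4}$$

Fix a sample point at which (4) and (B2) hold. Take intervals $I_k$ as in the definition, and put $\mu_k=\sum_{m\in I_k}\nu_m$. This measure has total variation at most 1. If its blocks cover the times $n'<j\le n$, then
$$\hat a\log\frac{n+1}{n'+1}\le\sum_{n'<j\le n}a(j)\le1,$$
so each of its weights $a(j)$ is at most $\hat ae^{1/\hat a}/n$. By (B2), the measures $|\mu_k|$ are therefore tight.

By Prokhorov's theorem, every subsequence of $(\mu_k)$ has a further subsequence converging weakly to a finite signed measure $\mu$. By (4), $\mu(f_r)$ does not depend on $r$. Hence (A1) and bounded convergence give
$$\mu(f_0)=\mu\Bigl(\frac{f_0+\dots+f_{l-1}}l\Bigr)\longrightarrow0\qquad(l\to\infty).$$
Thus $\mu_k(f_0)\to0$. □

The next lemma compares many projected steps with one.

**LEMMA 2.3.** *Let $x_0\in C$, and let $x_{m+1}=\Pi(x_m-u_m)$ for $0\le m<n$, with arbitrary vectors $u_m$. For any $g\in\mathbb R^N$ and any numbers $c_0,\dots,c_{n-1}\ge0$ with sum $\tau$,*
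$$\|x_n-\Pi(x_0-\tau g)\|\le\max_{0\le l<n}\Bigl\|\sum_{m=l}^{n-1}(u_m-c_mg)\Bigr\|.$$

PROOF. Put $y_0=x_0$ and $y_{m+1}=\Pi(y_m-c_mg)$. Each coordinate of $y_m$ moves in one direction only, so $y_n=\Pi(x_0-\tau g)$.

Projection onto an interval is nondecreasing and 1-Lipschitz. Therefore $e_m=(x_m-y_m)_i^+$ satisfies
$$e_0=0,\qquad e_{m+1}\le\bigl(e_m+(c_mg-u_m)_i\bigr)^+.$$
Iterating bounds $e_n$ by the stated maximum. The same argument applies to $(y_m-x_m)_i^+$. □

To measure descent, set
$$\rho(\theta)=\nabla J(\theta)\cdot\bigl(\theta-\Pi(\theta-\nabla J(\theta))\bigr).$$
Write $g=\nabla J(\theta)$, and let $r_i$ be the distance from $\theta_i$ to the endpoint of its interval toward which $-g_i$ points. Then $\rho=\sum_i|g_i|\min(|g_i|,r_i)$. So $\rho$ is continuous and nonnegative, and it vanishes exactly on $K$. For $0<\tau\le1$,
$$g\cdot\bigl(\theta-\Pi(\theta-\tau g)\bigr)=\sum_i|g_i|\min(\tau|g_i|,r_i)\ge\tau\rho(\theta).\tag{5}$$

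**LEMMA 2.4.** *Assume* (A2) *and* (B3). *For all $\eta,M>0$ there is an $\varepsilon>0$ with the following property. Suppose that $z_k\in C$, that $\sum\tau_k=\infty$, and that for all large $k$*
$$0<\tau_k\le1,\qquad\|z_{k+1}-z_k\|\le M\tau_k,\qquad J(z_{k+1})\le J(z_k)-\tau_k\bigl(\rho(z_k)-\varepsilon\bigr).\tag{6}$$
*Then $z_k\in K^{2\eta}$ for all large $k$.*

PROOF. Discard the initial terms, so that (6) always holds. Choose $\gamma>0$ with $\rho\ge2\gamma$ on $C\setminus K^\eta$, and put $\kappa=\gamma\eta/M$. By (B3), there is a finite set $Y$, disjoint from $J(K)$, that meets every open subinterval of $J(C)$ of length $\kappa$. For $y\in Y$, the function $\rho+|J-y|$ is positive on $C$. By compactness, we may choose $\varepsilon\in(0,\gamma]$ such that
$$\rho+|J-y|\ge2\varepsilon\quad\text{on }C,\text{ for all }y\in Y.$$

*No level in $Y$ is crossed upward.* Suppose $J(z_k)\le y$ with $y\in Y$. If $J(z_k)\ge y-\varepsilon$, then $\rho(z_k)\ge\varepsilon$, so $J$ does not increase at this step. Otherwise $J$ increases by at most $\varepsilon$. In both cases $J(z_{k+1})\le y$.

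*Each visit outside $K^{2\eta}$ is followed by a downward crossing.* Suppose $z_k\notin K^{2\eta}$. At each step $l$ that starts outside $K^\eta$, the cost falls by at least $\gamma\tau_l$. Since $J$ is bounded, there is a first $k'>k$ with $z_{k'}\in K^\eta$. The distance traveled is at least $\eta$, so $\sum_{k\le l<k'}\tau_l\ge\eta/M$. Hence $J(z_{k'})\le J(z_k)-\kappa$, and some level of $Y$ has been crossed.

The number of levels of $Y$ strictly below $J(z_k)$ is nonincreasing, and so is eventually constant. After that time there is no visit outside $K^{2\eta}$. □

We can now prove the main result.

**THEOREM 2.5.** *Assume* (A1)–(A3) *and* (B1)–(B3). *For every $\eta>0$ there is a $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the iterates of SPSA1-2L almost surely lie in $K^\eta$ for all large $m$.*

PROOF. Constants in $O(\cdot)$ depend only on $N$, $H$ and $J$. Fix $\delta$, and a sample point at which Lemma 2.2 holds for both simulations. Then
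$$u_m=c_mq_m(\theta(m))\Delta_m+\xi_m,\qquad(\xi_m)\text{ negligible}.$$

Put $m_0=0$, and let $m_{k+1}$ be the first index for which
$$\tau_k:=\sum_{m_k\le m<m_{k+1}}c_m\ge\delta^3.$$
Write $z_k=\theta(m_k)$. For large $k$ we have $\tau_k\le2\delta^3\le\delta$. Since $\|u_m\|\le Hc_m/\delta$, it follows that
$$\|\theta(m)-z_k\|\le2H\delta^2\qquad(m_k\le m<m_{k+1}).\tag{7}$$
The Lipschitz constant of $q_m$ is $O(1/\delta)$. So (7) and Taylor's formula give, within this window,
$$q_m(\theta(m))=q_m(z_k)+O(\delta)=\Delta_m\cdot\nabla J(z_k)+O(\delta).$$
Consequently,
$$u_m-c_m\nabla J(z_k)=\xi_m+c_m(\Delta_m\Delta_m^T-I)\nabla J(z_k)+O(\delta c_m).\tag{8}$$

The vector $\nabla J(z_k)$ is bounded and is constant throughout the window. By Lemma 2.1, the largest norm of a sum of (8) over a subinterval of the window is $o(1)+O(\delta\tau_k)$ as $k\to\infty$. Since $\delta\tau_k\ge\delta^4$, the first term is eventually absorbed by the second. Lemma 2.3 now gives, for all large $k$,
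$$z_{k+1}=\Pi\bigl(z_k-\tau_k\nabla J(z_k)\bigr)+O(\delta\tau_k).$$
By Taylor's formula, (5) and $\tau_k\le\delta$, there is a constant $M$, independent of $\delta$ and of the sample point, such that for all large $k$
$$\|z_{k+1}-z_k\|\le M\tau_k,\qquad J(z_{k+1})\le J(z_k)-\tau_k\bigl(\rho(z_k)-M\delta\bigr).$$

Take $\varepsilon$ from Lemma 2.4 for $\eta/3$ and $M$. Choose $\delta_0\le1/2$ with $M\delta_0\le\varepsilon$ and $2H\delta_0^2\le\eta/3$. For $\delta\le\delta_0$, we eventually have $z_k\in K^{2\eta/3}$, and (7) completes the proof. □

*Remark.* Without (B3), the same estimates show that $\theta(m)\in K^\eta$ infinitely often, almost surely, for small $\delta$. Indeed, $J(z_k)$ cannot keep falling by $\gamma\tau_k$ forever.

### 2.3 The Other Algorithms of Type 1

In SPSA1-2H, the $\Delta_m$ cycle through the rows of a matrix formed from $N$ columns of a Hadamard matrix. In SPSA1-2R, their entries are independent symmetric signs.

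The algorithms SPSA1-1L, SPSA1-1H and SPSA1-1R use one simulation, with
$$u_m=\Delta_m\sum_{j\in B_m}a(j)h(X_j^+)/\delta.$$
Their perturbations are, respectively, all of $\{\pm1\}^N$ in cyclic order, the rows formed from $N$ nonconstant columns of a normalized Hadamard matrix, and independent symmetric signs.

**COROLLARY 2.6.** *Under the same assumptions, Theorem 2.5 holds for these five algorithms.*

PROOF. For the periodic sequences, (3) holds with $P$ the period, by sign reversal or by orthogonality of the columns. For random signs, the series in Lemma 2.1 converges almost surely, being a martingale with $\sum b(m)^2<\infty$.

With one simulation, $\Delta_m$ itself sums to zero over a period, or is a sequence of independent centered vectors. So $c_m\Delta_m$ is also negligible, almost surely. Now take $q_m(\theta)=J(\theta+\delta\Delta_m)/\delta$. The only change in the proof is an extra term $c_m\Delta_mJ(z_k)/\delta$ in (8), whose sums over subintervals of a window are $o(1)$. □

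## 3. COUNTEREXAMPLES

All the examples satisfy (A1)–(A3). Their transitions are deterministic, and only the initial states may be random.

### 3.1 Continuity and Stability

**PROPOSITION 3.1.** *Theorem 2.5 becomes false if either* (B1) *or* (B2) *is deleted.*

PROOF. Let $C=[0,1]^2$ and $J(\theta)=1+\theta_1$. Then $K=\{\theta\in C:\theta_1=0\}$, and (B3) holds. On $S=D\times[0,\infty)$, let the transition under $\theta$ and the cost be
$$(v,y)\mapsto\bigl(\theta,\ (y-1)^+(1+\|\theta-v\|)\bigr),\qquad h(v,y)=J(v)(1-y)^+.$$
Condition (B1) holds. For fixed $\theta$, every orbit reaches $(\theta,0)$, so (A1) holds with average cost $J$.

Start at $\theta(0)=(1,1)$. While $y\ge1$ in both simulations, all costs vanish and $\theta(m)=\theta(0)$. The simulated parameters nevertheless change by $2\delta$ between blocks.

Put $\lambda=1+2\delta$ and $R_m=\sum_{k\ge m}\lambda^{m-k}|B_k|$. These numbers are finite, because $c_m\to0$ forces $n_{m+1}/n_m\to1$. A block $m\ge1$ entered with $y\ge1+R_m$ keeps $y\ge1$ throughout, and ends with a value at least
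$$\lambda(y-|B_m|)\ge1+R_{m+1}.$$
So if both initial values of $y$ exceed $1+|B_0|+R_1$, the iterates remain at distance 1 from $K$ forever. For independent initial values with unbounded support, this has positive probability for every $\delta$. Thus (B2) cannot be deleted.

Next, replace $y$ by $w=1/(1+y)$. Adjoin the value $w=0$, with zero cost and the same transition as $w=1$. The cost is still continuous, (A1) still holds, and the iterates are unchanged. The state space is now compact, so (B2) holds. Thus (B1) cannot be deleted. □

### 3.2 The Condition on Stationary Values

Whitney [1935] constructed a function that is not constant on an arc of critical points. Hurley [1995] showed that gradient flows can have noncritical chain recurrent points, and Ríos-Zertuche [2020] used Whitney's idea against the subgradient method. Our example follows this line, with the additional task of controlling the finite differences.

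We use special cases of two published theorems, writing $|\cdot|$ for the Euclidean norm.

- For some $n$, there is a continuous $\gamma:[-1,1]\to\mathbb R^{n-1}$ with $|\gamma(t)-\gamma(t')|\ge|t-t'|^{1/3}$ [Assouad 1983].
- A function $f$ on a compact subset of $\mathbb R^n$ with $|f(x)-f(x')|=O(|x-x'|^3)$ extends to a $C^2$ function on $\mathbb R^n$ [Whitney 1934].

**PROPOSITION 3.2.** *Theorem 2.5 becomes false if* (B3) *is deleted, even for $J$ of class $C^2$.*

PROOF. *The cost.* Place $\gamma$ isometrically in the hyperplane of $\mathbb R^n$ orthogonal to $\omega=(1,2,\dots,2^{n-1})$. Put
$$\delta_k=2^{-(n+1)k},\qquad U=\{0\}\cup\{\delta_k\sigma:k\ge1,\ \sigma\in\{\pm1\}^n\}.$$
The numbers $\omega\cdot\sigma$ are distinct odd integers of modulus less than $2^n$. If $u\ne u'$ in $U$ and the larger has sup norm $\delta_k$, it follows that $|\omega\cdot(u-u')|\ge\delta_k/2$, while $|u-u'|\le2\sqrt n\,\delta_k$.

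For $x=\gamma(t)+u$ and $x'=\gamma(t')+u'$, we have $\omega\cdot(x-x')=\omega\cdot(u-u')$. Hence $|u-u'|=O(|x-x'|)$, and therefore $|t-t'|=O(|x-x'|^3)$. By Whitney's extension theorem, there is a $W\in C^2(\mathbb R^n)$ with
$$W(\gamma(t)+u)=t\qquad(t\in[-1,1],\ u\in U).$$

Let $N=n+1$ and $J(x,s)=W(x)\cos s+A$, with the constant $A$ to be chosen. Take $\delta=\delta_k$ and $\beta=(\sin\delta)/\delta$. At every point $\theta=(\gamma(t),s)$,
$$q_m(\theta)=\Delta_m\cdot G(\theta),\qquad G(x,s)=(0,-\beta W(x)\sin s).\tag{9}$$

*A loop.* Let $\Gamma$ be the loop made of the arcs $\gamma\times\{0\}$ and $\gamma\times\{\pi\}$ and the segments $\{\gamma(\pm1)\}\times[0,\pi]$. Define a path $\varphi$ starting at $(\gamma(-1),0)$, whose $l$th lap has four parts:

1. At $s=0$, go from $\gamma(-1)$ to $\gamma(1)$ at speed $1/l$, along an inscribed polygon within $1/l$ of the arc.
2. Raise $s$ to $\pi$ at speed $\beta\sin s+1/l$.
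3. Return along the polygon to $\gamma(-1)$ at speed $1/l$.
4. Lower $s$ to $0$ at speed $\beta\sin s+1/l$.

Each lap takes a finite time, at least $\pi$. The path has speed at most 2 and stays in the convex hull of $\Gamma$. As time tends to infinity, it approaches $\Gamma$, and $\dot\varphi+G(\varphi)\to0$ off the corners. Every lap passes through $\theta^*=(\gamma(1),\pi/2)$, where $\partial_sJ=-1$.

*The iterates.* Put $t_m=c_0+\dots+c_{m-1}$ and $\theta(0)=\varphi(0)$. For $iP\le m<(i+1)P$, define
$$y_m=\frac{\Delta_m\cdot\bigl(\varphi(t_{iP})-\varphi(t_{(i+1)P})\bigr)}{Pc_m},\qquad\theta(m+1)=\theta(m)-c_my_m\Delta_m.$$
By (3), $\theta(iP)=\varphi(t_{iP})$. So $\theta(m)$ approaches $\Gamma$ and has $\theta^*$ as a limit point.

Both $y_m$ and $\theta(m)$ are bounded uniformly in $k$ and $m$. Choose a box $C$ containing all these iterates and $\Gamma$ in its interior. Then $\theta^*\notin K$.

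Since $c_{m+1}/c_m\to1$, we have $y_m=\Delta_m\cdot G(\theta(m))+o(1)$. By (9) and uniform continuity, the numbers
$$e_{k,m}=2\delta_k\bigl(y_m-q_m(\theta(m))\bigr)$$
tend to zero as $m\to\infty$, for each $k$. Also $\sup_m|e_{k,m}|=O(\delta_k)$, because $J$ is Lipschitz on $D$.

*The simulations.* Set $E(0)=0$ and $E(2^{-k}3^{-j})=e_{k,m}$ for $j\in B_m$. The points $2^{-k}3^{-j}$ are distinct and accumulate only at 0, where the assigned values tend to 0. So $E$ extends continuously to $[0,1]$.

On $S=D\times[0,1]$, take the transition $(v,w)\mapsto(\theta,w/3)$ and the cost $h(v,w)=J(v)+E(w)$, with $A$ large enough that $h\ge0$. Conditions (A1), (B1) and (B2) hold, and the average cost is $J$.

At time 1, start $X^+$ with $w=2^{-k}/3$ and $X^-$ with $w=0$. By induction, (2) gives $u_m=c_my_m\Delta_m$, so the algorithm generates exactly the iterates constructed above. Draw the two initial states independently from a law that charges all these values of $w$. Then, for every $\delta_k$, the point $\theta^*$ is a limit point with positive probability. The conclusion fails for $\eta=\operatorname{dist}(\theta^*,K)/2$. □

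### 3.3 Algorithms of Type 2

BFMW also assert their theorem for algorithms with a fixed block length $L$. Here two averages $Z^\pm$ start at zero. In stage $n$, each is updated $L$ times by $Z\leftarrow Z+b(n)(h(X^\pm)-Z)$. The parameter update is
$$\theta(n+1)=\Pi\bigl(\theta(n)-a(n)Y_n\Delta_n\bigr),\qquad Y_n=\frac{Z^+(nL)-Z^-(nL)}{2\delta}.$$

**PROPOSITION 3.3.** *For SPSA2-2L and SPSA2-2H, the conclusion of Theorem 2.5 can fail even under* (A1)–(A3) *and* (B1)–(B3).

PROOF. Take $N=2$, so that $\Delta_{n,2}$ alternates in both algorithms, and take $\hat b\le1$. Let the state equal the current simulated parameter, and let $h(x)=J(x)=x_2+\text{const}$. All six conditions hold.

Since $h(X^+)-h(X^-)=2\delta\Delta_{n,2}$, we have $|Y_n|\le1$ and $|Y_{n+1}-Y_n|\le2Lb(n)$. Hence the sequence $a(n)Y_n$, which starts at zero, has total variation at most
$$R=\hat a+2L\sum_na(n)b(n)<\infty.$$
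By summation by parts, the partial sums of $\sum a(n)Y_n\Delta_{n,2}$ have modulus at most $2R$, whatever $\delta$ is.

Let the second interval of $C$ be $[-2R-1,2R+1]$, and start at its midpoint. The iterates stay at distance at least 1 from $K=\{\theta\in C:\theta_2=-2R-1\}$. □

## 4. CONCLUSIONS

Under (A1)–(A3) and (B1)–(B3), every algorithm of type 1 behaves, over a short window, like one projected gradient step. Convergence to a neighborhood of the stationary set then follows by counting level crossings. None of the three added conditions can be omitted.

The failure for type 2 has a different cause: the averages $Z^\pm$ change more slowly than the perturbations that multiply them. It would be natural to study versions that hold each perturbation fixed until these averages have settled.
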